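# A SHORT PROOF OF FEDSALT CONVERGENCE BY CENTERING LOCAL GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedSALT is a federated fine-tuning method in which every client and module has its own proximal strength. Its main theorem bounds the average squared gradient of a smooth nonconvex objective. The existing proof uses an auxiliary trajectory, six lemmas, and three absorption arguments. We give a self-contained proof of about one page that needs none of them. After subtracting from each local gradient its client's round-start bias, a polarization identity produces a term that cancels local drift and curvature together. The theorem then follows from the sign of one coefficient. We obtain the full statement with explicit constants $c_{\rm stab}=1/4$ and $C=11$. A short extension replaces its exponential dependence on the largest proximal strength by a polynomial one.

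## 1 INTRODUCTION

Federated methods save communication by taking several local steps between aggregations. FedSALT (Anonymous, 2026) pulls these steps toward a lookahead anchor, with strengths that vary across clients, modules, and rounds. Theorem 1 of that paper gives a stationarity guarantee for an idealized version of the method. The difficulty is client drift: gradients are evaluated away from the server model, at a distance that depends on those same gradients.

The usual remedy is a drift lemma, which solves a recursive inequality to bound this distance by round-start quantities (Karimireddy et al., 2020; Wang et al., 2020; Wang et al., 2026). The original FedSALT proof takes this route through a frozen-gradient trajectory. For identical clients there is a shorter route, in which the drift cancels against squared local gradients already present in the descent inequality (Zhou & Cong, 2018; Fradin et al., 2025). Applied directly to heterogeneous clients, however, that argument leaves an error that does not decrease with the step size.

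We show that centering the local gradients restores the cancellation, even with heterogeneous clients, unequal proximal strengths, and an anchor. The paper makes three contributions.

- We prove the full FedSALT theorem without solving a drift inequality or introducing a second trajectory.
- We make its constants explicit and improve the factor on its last term from $c_-^{-2}$ to $c_-^{-1}$.
- We recover its prediction refinement and, in a separate extension, remove $c_-$ from its step-size condition.

## 2 PROBLEM FORMULATION AND OBSERVATIONS

Let $\mathcal H=\bigoplus_l\mathcal H_l$ be a finite direct sum of matrix spaces with the Frobenius inner product. A subscript $l$ denotes a block. The objective is $F=\sum_ip_iF_i$, where $p_i>0$ and $\sum_ip_i=1$. From a fixed $W^0$, round $t$ sets $U_i^{t,0}=0$ and computes

$$
\begin{aligned}
U_i^{t,k+1}&=U_i^{t,k}-\eta\big[\nabla F_i(W^t+U_i^{t,k})+\xi_i^{t,k}+\Lambda_i^t(U_i^{t,k}-Z^t)\big],\qquad 0\le k<K,\\
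W^{t+1}&=W^t+\sum_ip_iU_i^{t,K}.
\end{aligned}\tag{1}
$$

Here $\eta>0$, $\xi_i^{t,k}$ is gradient noise, $Z^t$ is the anchor, and $\Lambda_i^t$ multiplies block $l$ by $\mu_{i,l}^t$. Put $\tau=\eta K$. We usually suppress $t$ and write

$$
g=\nabla F(W^t),\qquad d_i=\nabla F_i(W^t)-g,\qquad\text{so that}\quad\sum_ip_id_i=0.
$$

### 2.1 Observations

To prove descent, one needs a lower bound on $\langle g,x\rangle$ for the gradients $x$ used in a round. The identity $2\langle g,x\rangle=\|g\|^2+\|x\|^2-\|x-g\|^2$ offers a gain $\|x\|^2$ at the cost $\|x-g\|^2$.

If $x$ is one client's gradient, the gain controls that client's movement, but the cost is $\|d_i\|^2$ before the client has moved at all. If $x$ is the average over clients, this cost disappears, but the gain no longer controls individual clients. We therefore keep the clients separate and remove $d_i$ before using the identity.

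## 3 METHOD

Define the *centered local gradient*

$$
y_i^k=\nabla F_i(W^t+U_i^k)-d_i.\tag{2}
$$

This is only a change of notation, and the algorithm remains (1). If $\nabla F_i$ is $L_F$-Lipschitz, then

$$
\|y_i^k-g\|=\|\nabla F_i(W^t+U_i^k)-\nabla F_i(W^t)\|\le L_F\|U_i^k\|.\tag{3}
$$

Let $S_i=I-\eta\Lambda_i$. The gradient at step $k$ enters the final local update with weight $R_{i,k}=S_i^{K-1-k}$. If $0\le\mu_{i,l}\le\mu_{\max}<1/\eta$, then

$$
c_-I\preceq R_{i,k}\preceq I,\qquad c_-=(1-\eta\mu_{\max})^{K-1}.\tag{4}
$$

Dropping the indices $i,k$, we obtain the key inequality:

$$
\begin{aligned}
2\langle g,Ry\rangle&=\langle g,Rg\rangle+\langle y,Ry\rangle-\langle y-g,R(y-g)\rangle\\
&\ge c_-\|g\|^2+c_-\|y\|^2-L_F^2\|U\|^2.
\end{aligned}\tag{5}
$$

On average, curvature will cost $3\tau L_F\|y\|^2$ and drift will cost $4\tau^2L_F^2\|y\|^2$, apart from terms that the theorem allows. The gain $c_-\|y\|^2$ covers both, so the size of $y$ never has to be estimated.

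## 4 THEORETICAL ANALYSIS

We use the hypotheses of Anonymous (2026). The filtration $\mathcal F_{t,k}$ records the history before local step $k$ of round $t$.

**Assumption 1 (Objectives and noise).** *Each $\nabla F_i$ is $L_F$-Lipschitz, and $F\ge F_\star$. Moreover, $\mathbb E[\xi_i^{t,k}\mid\mathcal F_{t,k}]=0$ and $\mathbb E[\|\xi_i^{t,k}\|^2\mid\mathcal F_{t,k}]\le\sigma^2$. Given $\mathcal F_{t,0}$, different clients have independent noise sequences in round $t$.*

**Assumption 2 (Dynamics).** *The iterates follow (1). The strengths $\mu_{i,l}^t$ and anchor $Z^t$ are $\mathcal F_{t,0}$-measurable, with $0\le\mu_{i,l}^t\le\mu_{\max}$ and $\eta\mu_{\max}<1$.*

FedSALT's controller and momentum anchor are particular choices of $\mu_{i,l}^t$ and $Z^t$. Set

$$
a_k(\mu)=\frac1k\sum_{h=0}^{k-1}(1-\eta\mu)^h,\qquad\kappa_k(\mu)=1-(1-\eta\mu)^k,
$$

and write $a_{i,l}=a_K(\mu_{i,l})$, $\bar a_l=\sum_ip_ia_{i,l}$, and $\bar\kappa_l=\sum_ip_i\kappa_K(\mu_{i,l})$. Sums over $t$ and $k$ run over $0\le t<T$ and $0\le k<K$ unless shown otherwise. The error terms of the original theorem are

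$$
\begin{aligned}
\mathcal B_{\rm sel}&=\frac1T\sum_{t,l}\mathbb E\Big[\Big(\sum_ip_i(a_{i,l}-\bar a_l)^2\Big)\Big(\sum_ip_i\|d_{i,l}\|^2\Big)\Big],\\
\mathcal E_{\rm anc}&=\frac1{T\tau^2}\sum_{t,l}\mathbb E\big[\bar\kappa_l^2\|Z_l\|^2\big],\\
\mathcal A_{\rm path}&=\frac1{TK\tau^2}\sum_{t,i,k,l}p_i\,\mathbb E\big[\kappa_k(\mu_{i,l})^2\|Z_l\|^2\big],\\
\Omega^2&=\frac1T\sum_{t,i}p_i\,\mathbb E\|d_i\|^2.
\end{aligned}\tag{6}
$$

The original splits $d_i$ into parts inside and orthogonal to a reference subspace. By Pythagoras, its $\Omega_\parallel^2+\Omega_\perp^2$ equals $\Omega^2$. We abbreviate

$$
\Delta=F(W^0)-F_\star,\qquad\chi_p=\sum_ip_i^2,\qquad\mathcal D=\Omega^2+\mathcal A_{\rm path}+\frac{\sigma^2}K.
$$

**Proposition 1 (Centered form of a round).** *For $0\le k\le K$,*

$$
U_i^k=(I-S_i^k)Z-\eta\sum_{h<k}S_i^{k-1-h}\big(y_i^h+d_i+\xi_i^h\big).\tag{7}
$$

*Consequently $W^{t+1}-W^t=-\tau(v+e+n)$, where*

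$$
v=\frac1K\sum_{i,k}p_iR_{i,k}y_i^k,\qquad
e_l=\sum_ip_i(a_{i,l}-\bar a_l)d_{i,l}-\frac{\bar\kappa_lZ_l}{\tau},\qquad
n=\frac1K\sum_{i,k}p_iR_{i,k}\xi_i^k.\tag{8}
$$

**Theorem 1 (FedSALT convergence with explicit constants).** *Let Assumptions 1–2 hold, let $K,T\ge1$, and suppose $\tau L_F\le c_-/4$. Then*

$$
\frac1T\sum_t\mathbb E\|\nabla F(W^t)\|^2\le
\frac{4\Delta}{c_-\tau T}+\frac{6L_F\eta\chi_p\sigma^2}{c_-}
+\frac{11(\mathcal B_{\rm sel}+\mathcal E_{\rm anc})}{c_-^2}
+\frac{8\tau^2L_F^2}{c_-}\,\mathcal D.\tag{9}
$$

Since $c_-\le1$, this implies Theorem 1 of Anonymous (2026) with $C=11$ and $c_{\rm stab}=1/4$, the largest value of $c_{\rm stab}$ that its statement permits.

For $K\ge2$, the constant $c_-$ is at most $e^{-\tau\mu_{\max}/2}$. One additional estimate removes this exponential loss.

**Theorem 2 (Polynomial dependence on the proximal strength).** *Let Assumptions 1–2 hold and suppose only that $\tau L_F\le1/4$. Then $a_-:=a_K(\mu_{\max})\ge\max\{c_-,(1+\tau\mu_{\max})^{-1}\}$, and*

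$$
\frac1T\sum_t\mathbb E\|\nabla F(W^t)\|^2\le
\frac{8\Delta}{a_-\tau T}+\frac{12L_F\eta\chi_p\sigma^2}{a_-}
+\frac{38(\mathcal B_{\rm sel}+\mathcal E_{\rm anc})}{a_-^2}
+\frac{32\tau^2L_F^2}{a_-}\,\mathcal D.\tag{10}
$$

Section 3 and Appendices B.1–B.3 form the entire proof of Theorem 1. The rest of Appendix B concerns extensions.

## 5 COMPARISON OF PROOFS

The original argument is the only earlier proof of this theorem that we know. Table 1 compares it with ours, and Appendix A discusses proofs of related results.

**Table 1: Ingredients of the two proofs.** Lemma numbers refer to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Describe the updates | Frozen trajectory and remainder (Lemmas 7, 9, 14) | Unroll the actual trajectory |
| Control drift | Solve a self-bounding inequality (Lemma 8) | Cancel it using (5) |
| Control the remainder | Bound it and absorb a gradient term (Lemma 15) | Not needed |
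| Obtain descent | Preconditioned biased descent (Lemma 16) | Smoothness, (5), and Young's inequality |
| Treat reference subspaces | Split, recombine, and absorb again | Not needed |
| Constants | Unspecified | $c_{\rm stab}=1/4$, $C=11$ |

The three absorption arguments are replaced by the single check $c_--3\tau L_F-4\tau^2L_F^2\ge0$.

## 6 CONCLUSION

After centering, the FedSALT theorem follows from the same cancellation that works for local SGD with identical clients. The argument applies to any anchor and any admissible strengths fixed at the start of a round. Like the original theorem, it concerns the idealized recursion (1) and does not cover training or averaging the LoRA factors separately.

## A RELATED WORK

### A.1 Local SGD and Client Drift

The closest technique is that of Zhou & Cong (2018), who cancel drift against squared local gradients when all clients share one objective. Fradin et al. (2025, Lemma C.1) retain the same terms. Our proof extends that idea. Heterogeneous analyses commonly use a separate drift lemma, as in the recent work of Morishita (2026, Lemma D.10) and Wang et al. (2026, Lemma 6). Both also treat partial participation, which is outside the present theorem.

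### A.2 Proximal Updates and Bias

Li et al. (2020) and Yuan & Li (2022) analyze FedProx through approximate solutions of its local subproblems. Wang et al. (2020) unroll finitely many proximal steps into geometric weights, measure progress by the sum of those weights, and identify the bias caused by unequal sums. We use the same weights. Their framework has scalar weights and no anchor, so it does not contain Theorem 1. The statement being reproved, the quantities (6), and the covariance form of the bias in (8), with its Cauchy–Schwarz bound, are due to Anonymous (2026). For descent with biased gradients in general, see Ajalloeian & Stich (2020).

### A.3 Gradient Corrections

Expression (2) is the corrected gradient familiar from SVRG (Johnson & Zhang, 2013), DANE (Shamir et al., 2014), and SCAFFOLD (Karimireddy et al., 2020). Those methods take steps along it. We use it only to analyze an uncorrected method, in combination with the weighted identity (5).

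## B PROOFS OF THE THEORETICAL RESULTS

### B.1 Notation

For a scalar quantity $X$ indexed by round, client, and step, define the mean

$$
\mathbb MX=\frac1{TK}\sum_{t,i,k}p_i\,\mathbb EX_i^{t,k}.
$$

Put $\Gamma=\mathbb M\|g\|^2$, which is the left side of (9), and $Y=\mathbb M\|y\|^2$.

We may assume $\mathcal E_{\rm anc}<\infty$, since otherwise there is nothing to prove. As $p_i\eta\mu_{i,l}\le\bar\kappa_l$, each $\Lambda_iZ$ is then square-integrable. By induction in (1) and the Lipschitz condition, so are all iterates and gradients. Thus every mean below is finite.

### B.2 Proof of Proposition 1

Recursion (1) reads $U_i^{k+1}-Z=S_i(U_i^k-Z)-\eta(y_i^k+d_i+\xi_i^k)$. Iterating from $U_i^0=0$ gives (7). Take $k=K$ and average over clients. The operator $\frac1K\sum_kR_{i,k}$ multiplies block $l$ by $a_{i,l}$, and $\sum_ip_i\bar a_ld_{i,l}=0$. This gives (8). □

### B.3 Proof of Theorem 1

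**Second moments.** Given $\mathcal F_{t,0}$, the vector $g$ and the contractions $S_i$ are fixed. The noise terms have mean zero and are uncorrelated: across steps by the martingale property, and across clients by independence. Hence $\mathbb M\langle g,n\rangle=0$, and variances add in every noise sum. Applying this to $n$, Jensen's inequality to $v$, and Cauchy–Schwarz to $e$ gives

$$
\mathbb M\|n\|^2\le\frac{\chi_p\sigma^2}K,\qquad
\mathbb M\|v\|^2\le Y,\qquad
\mathbb M\|e\|^2\le2(\mathcal B_{\rm sel}+\mathcal E_{\rm anc}).\tag{11}
$$

Equation (7) writes $U$ as a sum of four terms. The anchor term has mean square $\tau^2\mathcal A_{\rm path}$ by definition. The noise term has mean square at most $\eta^2K\sigma^2=\tau^2\sigma^2/K$. The $y$ and $d$ terms have mean squares at most $\tau^2Y$ and $\tau^2\Omega^2$, because $\|\eta\sum_{h<k}S_i^{k-1-h}x^h\|^2\le\frac{\tau^2}K\sum_{h<K}\|x^h\|^2$ for any vectors $x^h$. Therefore

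$$
\mathbb M\|U\|^2\le4\tau^2(Y+\mathcal D).\tag{12}
$$

**Descent.** Smoothness of $F$ gives

$$
F(W^{t+1})\le F(W^t)-\tau\langle g,v+e+n\rangle+\tfrac32L_F\tau^2\big(\|v\|^2+\|e\|^2+\|n\|^2\big).
$$

Sum over $t$, use $F(W^T)\ge F_\star$, take expectations, and multiply by $2/(\tau T)$:

$$
2\mathbb M\langle g,v\rangle\le\frac{2\Delta}{\tau T}+3L_F\eta\chi_p\sigma^2+3\tau L_F\,\mathbb M\|v\|^2
+\mathbb M\big[3\tau L_F\|e\|^2-2\langle g,e\rangle\big].\tag{13}
$$

**Cancellation.** By (8), (5), and (12),

$$
2\mathbb M\langle g,v\rangle=2\mathbb M\langle g,Ry\rangle\ge c_-\Gamma+c_-Y-4\tau^2L_F^2(Y+\mathcal D).
$$

Insert this into (13), and use $\mathbb M\|v\|^2\le Y$ and $-2\langle g,e\rangle\le\frac{c_-}2\|g\|^2+\frac2{c_-}\|e\|^2$:

$$
\frac{c_-}2\Gamma+\big(c_--3\tau L_F-4\tau^2L_F^2\big)Y
\le\frac{2\Delta}{\tau T}+3L_F\eta\chi_p\sigma^2+\Big(\frac2{c_-}+3\tau L_F\Big)\mathbb M\|e\|^2+4\tau^2L_F^2\mathcal D.\tag{14}
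$$

Since $\tau L_F\le c_-/4$ and $c_-\le1$, the coefficient of $Y$ is at least $c_-(1-c_-)/4\ge0$, and that of $\mathbb M\|e\|^2$ is at most $11/(4c_-)$. Drop the $Y$ term, apply (11), and multiply by $2/c_-$ to obtain (9). □

### B.4 Corollaries and Proofs

The original analysis also tracks how the strengths damp drift and how well the anchor predicts the next step. Both effects can be read from the proof above.

**Corollary 1 (Damped heterogeneity).** *Theorem 1 holds with $\Omega^2$ replaced by*

$$
\Omega_\psi^2=\frac1T\sum_{t,i,l}p_i\,\mathbb E\big[\psi_K(\mu_{i,l})\|d_{i,l}\|^2\big],\qquad
\psi_K(\mu)=\frac1K\sum_{k=1}^{K-1}\frac{k^2}{K^2}a_k(\mu)^2.
$$

*Proof.* The $d$ term in (7) has block $-\eta k\,a_k(\mu_{i,l})d_{i,l}$ for $k\ge1$ and vanishes for $k=0$. Its mean square is therefore exactly $\tau^2\Omega_\psi^2$. Use this value in (12). □

**Corollary 2 (Predictive anchor).** *Theorem 1 holds with $11(\mathcal B_{\rm sel}+\mathcal E_{\rm anc})$ replaced by $14(\mathcal B_{\rm sel}+\mathcal E_{\rm pred})$, where*

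$$
\mathcal E_{\rm pred}=\frac1{T\tau^2}\sum_{t,l}\mathbb E\big[\bar\kappa_l^2\|Z_l+\tau g_l\|^2\big].
$$

*Proof.* Assume $\mathcal E_{\rm pred}<\infty$. The induction in B.1 still applies, because square-integrability of $g$ now implies that of $\bar\kappa_lZ_l$. Put $e'_l=e_l-\bar\kappa_lg_l$, so that $\mathbb M\|e'\|^2\le2(\mathcal B_{\rm sel}+\mathcal E_{\rm pred})$. The last bracket in (13) is at most

$$
6\tau L_F\|e'\|^2-2\langle g,e'\rangle+\sum_l\big(6\tau L_F\bar\kappa_l^2-2\bar\kappa_l\big)\|g_l\|^2.
$$

The sum is nonpositive, since $0\le\bar\kappa_l\le1$ and $\tau L_F\le1/4$. Thus (14) holds with $e'$ in place of $e$ and with coefficient $2/c_-+6\tau L_F\le7/(2c_-)$. Conclude as before. □

### B.5 Proof of Theorem 2

Each summand in $a_K(\mu_{\max})$ is at least $c_-$, so $a_-\ge c_-$. For $x=\eta\mu_{\max}>0$, the bound $(1-x)^K\le(1+Kx)^{-1}$ gives

$$
a_-=\frac{1-(1-x)^K}{Kx}\ge\frac1{1+\tau\mu_{\max}}.
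$$

For $x=0$ we have $a_-=1$.

Now keep the weights in (5). Define

$$
\Gamma_R=\mathbb M\langle g,Rg\rangle,\qquad Y_R=\mathbb M\langle y,Ry\rangle,\qquad V=\mathbb M\|y-g\|^2.
$$

Since $a_{i,l}\ge a_-$, we have $\Gamma_R\ge a_-\Gamma$. Since $R^2\preceq R$, Jensen's inequality gives $\mathbb M\|v\|^2\le Y_R$. The identity in (5) gives $2\mathbb M\langle g,v\rangle\ge\Gamma_R+Y_R-V$.

Split $y=g+(y-g)$ in (7), which now has five terms. The coefficient of $g_l$ has magnitude at most $\tau a_{i,l}$, and $a_{i,l}^2\le a_{i,l}$. The $g$ term therefore has mean square at most $\tau^2\Gamma_R$. Bounding the other four as in (12) and using (3), we get $V\le5\tau^2L_F^2(\Gamma_R+V+\mathcal D)$. Since $5\tau^2L_F^2\le5/16$,

$$
V\le\tfrac12\Gamma_R+8\tau^2L_F^2\mathcal D.
$$

Substitute these bounds into (13), and use $-2\langle g,e\rangle\le\frac{a_-}4\|g\|^2+\frac4{a_-}\|e\|^2$:

$$
\frac{a_-}4\Gamma+(1-3\tau L_F)Y_R\le\frac{2\Delta}{\tau T}+3L_F\eta\chi_p\sigma^2+\frac{19}{4a_-}\mathbb M\|e\|^2+8\tau^2L_F^2\mathcal D.
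$$

Drop the nonnegative $Y_R$ term, apply (11), and multiply by $4/a_-$ to obtain (10). □
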